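\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\begin{document}

\title{A Sharp Threshold for Perturbation-Induced Switching\\ in Pulse-Coupled Oscillator Networks without Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symmetric networks of pulse-coupled oscillators can rest on an unstable attractor and switch to another one in response to an arbitrarily small perturbation. We show that whether this survives the loss of symmetry depends on the number of spontaneous spikes, those for which an oscillator reaches threshold by itself. Consider excitatory integrate-and-fire networks with a common leak rate, any wiring and any positive delays. For almost every coupling strength and choice of currents, a saddle orbit with at most one spontaneous spike per oscillator and period attracts only a null set. Moreover, every period-one attractor whose spikes all descend from spontaneous ones is stable. A second spontaneous spike of a single oscillator removes the obstruction completely. With it, every finite directed graph without loops, sources or sinks is the transition diagram of a closed network of unstable attractors in a suitably wired system. The diagram persists under all sufficiently small, independent changes of the oscillators, weights and delays.
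\end{abstract}

\section*{Introduction}

Switching among saddle states has been proposed as a way to encode and process signals \cite{R2001,AB2004}. In smooth systems any finite directed graph without loops can serve as the diagram of such transitions \cite{AP2013,F2015,AP2016}. The connections are held in place by invariant subspaces, and they are robust against changes that preserve these subspaces.

In networks with delayed pulse-coupling, saddle periodic orbits can also be attractors in the sense of Milnor \cite{M1985,TWG2002}. Such unstable attractors, and cycles among them, have been established analytically for identical, globally coupled oscillators \cite{AT2005,BES1,BES2,KT2008}. Neves and Timme \cite{NT2009} found a closed network of thirty of them for five oscillators, together with its transition rule. A system of this kind holds its state indefinitely and still responds to arbitrarily weak signals.

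These results use exact symmetry, which no physical network has. Timme, Wolf and Geisel \cite{TWG2002} reported indications that all-to-all wiring is unnecessary, but cautioned that structurally perturbed saddles may cease to attract. Neves and Timme close by asking for an analysis of asymmetric currents and connections. Their later work uses such currents as signals that drive the system past the saddles \cite{NT2012}. Here we ask which diagrams of switching among unstable attractors remain possible when no parameter is exactly tuned.

For saddles of integrate-and-fire networks the answer has a sharp threshold. If each oscillator has at most one spontaneous spike per period, then for almost all parameters no diagram is possible (Theorem \ref{nogo}). This covers period-one orbits, the kind studied in \cite{TWG2002,NT2009}, in networks of any size. If one oscillator may have two spontaneous spikes, then every finite diagram without loops, sources or sinks occurs on an open set of networks (Theorem \ref{graph}). The second result holds for all Mirollo--Strogatz oscillators. A variant implements a prescribed transition rule with a number of oscillators linear in its circuit size (Theorem \ref{rule}).

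Some ingredients are known from other settings. Exponentials of spike times have been used to linearize spiking networks \cite{Mo2018}. Time multiplexing turns one physical unit into several identical virtual ones \cite{Ap2011,Ha2017}. Computing with spike times is a classical subject \cite{Ma1996}, and our first-arrival and last-arrival gates are those of race logic \cite{MSS2014}.

Section \ref{model} introduces the model. Section \ref{generic} studies periodic orbits under generic currents and proves the obstruction. Section \ref{switching} constructs the switching networks and derives their return map and transition rules. Section \ref{discussion} discusses the scope of the results.

\section{Pulse-coupled network}\label{model}

We consider $N$ oscillators with potentials $V_i\in[0,1)$ that obey
\begin{equation}
\frac{dV_i}{dt}=f_i(V_i)+\sum_{j\neq i}\sum_k \epsilon_{ij}\,\delta(t-\tau_{ij}-t_{jk}),
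\end{equation}
with weights $\epsilon_{ij}\ge0$ and delays $\tau_{ij}>0$. Oscillator $j$ spikes at the times $t_{jk}$ at which $V_j$ reaches or exceeds $1$, and is then reset to $0$. Pulses that arrive at the same instant are added before the threshold is tested, and any excess is lost.

Each $f_i$ is \emph{admissible}, meaning that it is $C^1$ on $[0,1]$ with $f_i>0$ and $f_i'<0$. These are the oscillators of Mirollo and Strogatz \cite{MS1990}, written in terms of the potential. The free period is $T_f=\int_0^1dV/f$. Integrate-and-fire oscillators with a common leak rate, scaled to one, have $f_i(V)=I_i-V$ with $I_i>1$. Two networks are \emph{close} if their functions $f_i$ are uniformly close and all their $N(N-1)$ weights and delays are close. In particular, absent connections may become weakly present.

An \emph{event} is a spike or the arrival of a pulse of nonzero weight. The state consists of the potentials and the ages of those spikes that still have pulses in transit. Fixing the number of such spikes for each oscillator gives a finite-dimensional cell with Lebesgue measure. The simplest cell is the cube of potentials with nothing in transit.

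A trajectory \emph{converges} to an orbit of period $T$ if there are times $t_n$ with $t_{n+1}-t_n\to T$ such that its state at $t_n+t$ tends to the state of the orbit at $t$, for every $t$ between events. The orbit is an \emph{attractor} if the initial states of such trajectories, its basin, have positive measure in some cell. Neighborhoods and perturbations are always taken between events.

\section{Periodic orbit dynamics under generic currents}\label{generic}

A spike is \emph{induced} if the potential is below $1$ just before it and the arriving pulses lift it strictly above $1$. We designate one of these pulses as its \emph{trigger}, doing so periodically on a periodic orbit. Every other spike is \emph{spontaneous}. Starting from an event, go back from each pulse to the spike that sent it and from each induced spike to its trigger. If this chain ends, it ends at a spontaneous spike, the \emph{root} of the event. We call a periodic orbit
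\begin{itemize}
\item \emph{period-one} if every oscillator spikes once per period;
\item \emph{paced} if every spike has a root;
\item \emph{regular} if no pulse reaches an oscillator at the instant of one of its spontaneous spikes, and pulses that reach the same oscillator simultaneously have a common root.
\end{itemize}
An orbit is paced unless a multiple of its period equals the total delay along a closed walk. The cluster orbits of \cite{NT2009} are paced and period-one.

The \emph{event sequence} lists the trigger of each induced spike and, for each spontaneous spike, the pulses received since the last reset. Consider a trajectory that stays close to a regular orbit. Spontaneous spikes remain spontaneous, because no pulse arrives near them. By induction on the time since their root, pulses that arrive together on the orbit still arrive exactly together. All other arrivals at an oscillator are separated by positive gaps, and the threshold inequalities at arrivals are strict. Thus a trajectory that converges to a regular orbit eventually follows its event sequence.

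The \emph{multipliers} of a regular orbit are those of the linearized equations for its spike times. The orbit is a \emph{saddle} if a multiplier has modulus greater than one. It is \emph{hyperbolic} if the trivial multiplier $1$ is simple and no other lies on the unit circle.

\begin{thm}\label{nogo}
Fix any $W_{ij}\geq0$ and $\tau_{ij}>0$, and consider integrate-and-fire networks with weights $\epsilon_{ij}=\epsilon W_{ij}$. For Lebesgue almost every $(\epsilon,I_1,\dots,I_N)\in(0,\infty)\times(1,\infty)^N$ the following hold.
\begin{enumerate}
\item[(a)] No saddle with at most one spontaneous spike per oscillator and period is an attractor.
\item[(b)] Every paced period-one orbit is regular and hyperbolic. If it is an attractor, then every sufficiently small perturbation of the potentials decays exponentially, up to a shift in time.
\end{enumerate}
\end{thm}

Resets collapse open sets of states, so the stable manifold theorem does not give (a). We must exclude every transient, of any length, that could place an open set on a stable manifold. To do so we continue the spike times algebraically to negative $\epsilon$, where no cancellation is possible.

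\subsection{Event sequences as linear recurrences}

Put $\alpha_i=1/(I_i-1)$ and $\beta=-\epsilon$. Let $F_0\subset\mathbb R$ be the field generated by the $W_{ij}$ and $e^{\tau_{ij}}$. It is countable, so for almost all parameters $\alpha_1,\dots,\alpha_N,\beta$ are algebraically independent over $F_0$. We assume this for the rest of the section.

A spike of $i$ at time $t$ that is induced by a spike of $j$ at time $t'$ satisfies
\begin{equation}\label{ind}
e^t=e^{\tau_{ij}}e^{t'}.
\end{equation}
For a spontaneous spike that follows a reset at time $r$, integration gives
\begin{equation}\label{spo}
e^t=(1+\alpha_i)e^r+\alpha_i\beta\sum W_{ij}e^{\tau_{ij}}e^{t'}.
\end{equation}
The sum runs over the spikes $(j,t')$ whose pulses contributed to reaching threshold. If there has been no reset since the initial time $0$, the first term is replaced by $1+\alpha_i(1-V_i(0))$.

Take a regular orbit of period $T$ with at most one spontaneous spike per oscillator. Number the spikes of a period in temporal order, and let $X_k(n)$ be the exponential of the time of spike $k$ in period $n$. Along the event sequence, (\ref{ind}) and (\ref{spo}) form a finite linear recurrence. We write
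\begin{equation}\label{rec}
X(n)=\sum_{l\geq0}M_lX(n-l),\qquad M(w)=\sum_lM_lw^l,\qquad \Delta(w)=\det(1-M(w)).
\end{equation}
The entries of $M$ are polynomials in $\alpha,\beta,w$ with nonnegative coefficients. The matrix $M_0$ is strictly triangular, so $\Delta(0)=1$. Each $\alpha_i$ occurs in at most one row, so \emph{$\Delta$ has degree at most one in each $\alpha_i$}. On the orbit $X(n)=e^{nT}v$ with $v>0$. The nonzero multipliers are therefore $w_*/w$, where $w_*=e^{-T}$ and $w$ runs over the zeros of $\Delta$.

\begin{lem}\label{factor}
Let $F\supseteq F_0$ be a real field over which $\alpha,\beta$ are algebraically independent. Let $w_1$ be a zero of $\Delta$ with $|w_1|<w_*$, or let the orbit be paced and $w_1=w_*$. Then $\Delta=PQ$ in $F[\alpha,\beta,w]$, where $P$ is irreducible, vanishes at $w_1$ and involves some $\alpha_i$. The factor $Q$ does not involve this $\alpha_i$, and $Q|_{w=0}$ is a nonzero constant.
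\end{lem}

\begin{proof}
At $\alpha=0$ each row of $M$ contains a single monomial, which points to an earlier spike. Hence $\Delta|_{\alpha=0}=\prod(1-cw^l)$, with one factor for each cycle of pointers. Here $l\geq1$ is the number of periods spanned by the cycle and $\log c$ is the total delay of its triggers. Thus $c\leq e^{lT}$, strictly so if the cycle contains a spontaneous spike. On a paced orbit every cycle does. In both cases of the lemma, $\Delta|_{\alpha=0}$ is nonzero at $w_1$.

Let $P$ be an irreducible factor of $\Delta$ that vanishes at $w_1$. If it involved no $\alpha_i$, it would divide $\Delta|_{\alpha=0}$, which is impossible. The claims on $Q$ follow from $\deg_{\alpha_i}\Delta\le1$ and $\Delta(0)=1$.
\end{proof}

By Gauss's lemma, $P$ is the minimal polynomial of $w_1$ over $F(\alpha,\beta)$, up to normalization.

\subsection{Saddles do not attract}

\begin{proof}[Proof of Theorem \ref{nogo}(a)]
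Adjoin to $F_0$ the initial potentials and the exponentials of the initial spike ages, and call the resulting field $F$. For almost every initial state in every cell, these numbers are algebraically independent over the countable field $F_0(\alpha,\beta)$. Then $\alpha,\beta$ are algebraically independent over $F$, and we may treat them as indeterminates. We show that no such state converges to a saddle of the stated kind.

By induction from (\ref{ind}) and (\ref{spo}), the exponential of every spike time lies in $F[\alpha,\beta]$. It has nonnegative coefficients and a positive constant term. This holds whatever the transient may be.

Suppose that the trajectory converges to the saddle. Count periods from a time after which (\ref{rec}) holds, and put $x(w)=\sum_{n\ge0}X(n)w^n$. Then $(1-M)x$ is a vector of polynomials in $F[\alpha,\beta,w]$. Multiplying by the adjugate shows that the same is true of $h=\Delta x$. The spike times in period $n$ are $nT+o(n)$, so $x$ converges for $|w|<w_*$.

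The unstable multiplier gives a zero $w_1$ of $\Delta$ in this disk, and hence $h(w_1)=0$. Take $P$, $Q$ and $i$ from Lemma \ref{factor}. By Gauss's lemma $P$ divides every component of $h$. Therefore, as an identity of formal power series,
\begin{equation}\label{cancel}
Q\,x_k\in F[\alpha,\beta,w]\qquad\text{for all }k.
\end{equation}

Now substitute $\beta=1$, $\alpha_j=1$ for $j\ne i$, and $\alpha_i=s>0$. The polynomial $Q$ does not depend on $s$ and is nonzero at $w=0$. By (\ref{cancel}), the radius of convergence of each $x_k$ has a positive lower bound independent of $s$.

On the other hand, $\Delta$ involves $\alpha_i$. Expanding the determinant, we find a cycle of dependencies in (\ref{rec}) that passes through the spontaneous spike $k$ of oscillator $i$ and carries the factor $\alpha_i$. It spans some number $l\ge1$ of periods. After the substitution all terms of (\ref{rec}) are nonnegative, so for large $n$
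\[
X_k(n+l)\geq c\,s\,X_k(n)>0,
\]
with $c>0$ independent of $s$. The radius of convergence of $x_k$ is thus at most $(cs)^{-1/l}$. Letting $s\to\infty$ gives a contradiction.
\end{proof}

\subsection{Paced period-one attractors are stable}

\begin{lem}\label{regular}
Every paced period-one orbit is regular.
\end{lem}

\begin{proof}
Let $t_1,\dots,t_p$ be the times of the spontaneous spikes in one period. They belong to $p$ different oscillators. The exponential of each event time has the form $c\,e^{t_k+lT}$, where $c\in F_0$ and $t_k+lT$ is the time of its root. Since $e^t-e^r\neq0$, we can solve (\ref{spo}) for $\alpha_i$. This expresses $p$ of the $\alpha_i$ as rational functions over $F_0(\beta)$ of the $p$ numbers
\[
e^T,\quad e^{t_2-t_1},\quad\dots,\quad e^{t_p-t_1}.
\]
These numbers are therefore algebraically independent over $F_0(\beta)$. Two simultaneous events with different roots would give a nontrivial monomial relation among them, so simultaneous events have a common root. Finally, a spontaneous spike is its own root, whereas a pulse arriving at the same instant would have an earlier one.
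\end{proof}

\begin{lem}\label{hyper}
Every paced period-one orbit is hyperbolic.
\end{lem}

\begin{proof}
Apply Lemma \ref{factor} with $F=F_0$ and $w_1=w_*$. The polynomial $P$ has simple zeros and does not divide $Q$, so $w_*$ is a simple zero of $\Delta$.

Let $k$ be the spike of oscillator $i$. As the orbit is period-one, $M_{kk}$ contains the term $(1+\alpha_i)w$. Let $\widehat M$ be the block of $M$ on the strongly connected component of $k$. Then $\Delta=\widetilde Q\det(1-\widehat M)$, where $\widetilde Q$ does not involve $\alpha_i$ and $\widetilde Q(0)=1$.

Replace $\alpha,\beta$ by \emph{positive} numbers $\alpha',\beta'$ that are algebraically independent over $F_0$. Let $r$ be the least positive number for which $\widehat M(r)$ has spectral radius one. Then $r\le1/(1+\alpha_i')$, and $r$ is a zero of $\det(1-\widehat M)$ by the Perron--Frobenius theorem. It is the only zero with $|w|\le r$. Indeed, if $\widehat M(w)\xi=\xi\ne0$ for such $w$, then $|\xi|\le\widehat M(r)|\xi|$. Pairing with the positive left eigenvector gives equality, and hence $|\xi|>0$. Equality in row $k$ forces $|w|=r$ and forces $w\xi_k$ to have the argument of $\xi_k$. So $w=r$.

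Keeping the other values fixed, choose $\alpha_i'$ so large that neither $Q$ nor $\widetilde Q$ has a zero with $|w|\le r$. Then $r$ is a zero of $P$, and all other zeros of $\Delta$ have larger modulus. Since $P$ is irreducible, the isomorphism $F_0(\alpha,\beta)\to F_0(\alpha',\beta')$ extends to the splitting fields of $\Delta$ so that $w_*\mapsto r$.

Suppose that the original $\Delta$ had a zero $w_1\neq w_*$ with $|w_1|=w_*$. Then $\overline{w_1}\neq w_*$ is a zero too, and $w_1\overline{w_1}=w_*^2$. The images of these zeros would have modulus greater than $r$ and product $r^2$, which is absurd.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nogo}(b)]
The first claim is given by Lemmas \ref{regular} and \ref{hyper}. If the orbit is an attractor, part (a) shows in addition that $e^T$ is a simple and strictly dominant eigenvalue of (\ref{rec}). A perturbation of the potentials leaves the pulses in transit unchanged. The trajectory therefore keeps the event sequence as long as it stays near the orbit, and (\ref{rec}) applies once every oscillator has been reset. For a small perturbation, $e^{-nT}X(n)$ then stays near $v$ for all $n$ and converges exponentially to a positive multiple of $v$. That multiple is a shift in time.
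\end{proof}

\section{Stability and switching without symmetry}\label{switching}

Let $G$ be a finite directed graph without loops in which every vertex has an incoming and an outgoing edge. A network \emph{realizes $G$ with $d$ unstable directions} if it has distinct periodic orbits $P_q$, one for each vertex, and points $x_q\in P_q$ with the following properties.
\begin{enumerate}
\item[(R1)] $P_q$ is a paced saddle. Its return map is $C^1$, with $d$ eigenvalues greater than one and all others zero.
\item[(R2)] A neighborhood of $x_q$ contains a submanifold $Z_q\ni x_q$ of codimension $d$ whose states fall back onto $P_q$. Every other state in the neighborhood lands in finite time exactly on some $P_{q'}$ with $q\to q'$.
\item[(R3)] For every edge $q\to q'$, every neighborhood of $x_q$ contains an open set that lands on $P_{q'}$.
\item[(R4)] The basin of each $P_q$ contains an open set of initial potentials with no pulses in transit.
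\end{enumerate}
In the terminology of \cite{AT2005}, the $P_q$ form a closed network of unstable attractors with graph $G$.

\begin{thm}\label{graph}
For every such $G$ there is an $N$ with the following property. Any $N$ admissible oscillators can be connected so that the resulting network, and every network sufficiently close to it, realizes $G$ with one unstable direction. On each $P_q$ one oscillator has two spontaneous spikes per period and the others have none. For integrate-and-fire oscillators with suitable currents, $\max_i\sum_j\epsilon_{ij}$ can be made arbitrarily small.
\end{thm}

For suitable $W_{ij}$ and $\tau_{ij}$ this gives attracting saddles on an open set of $(\epsilon,I_1,\dots,I_N)$. Hence ``one'' cannot be replaced by ``two'' in Theorem \ref{nogo}(a). The next result lets the timing and sign of a perturbation select the transition.

\begin{thm}\label{rule}
Let $d$ be odd, and let $\sigma:\{0,1\}^b\times\{\pm1,\dots,\pm d\}\to\{0,1\}^b$ be onto with $\sigma(q,a)\ne q$. Suppose that $\sigma$ is computed from $q$ and the $2d$ indicator bits of $a$ by $s$ Boolean gates of fan-in at most two. For some $N=O(s+b+d)$, any $N$ admissible oscillators can be connected so that the resulting network, and every network sufficiently close to it, realizes the graph $q\to\sigma(q,a)$ with $d$ unstable directions.

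One oscillator $A$ has $d+1$ spontaneous spikes per period and the others have none. Each period contains $d$ time windows such that a sufficiently small increase or decrease of $V_A$ in window $j$ induces the transition $P_q\to P_{\sigma(q,+j)}$ or $P_q\to P_{\sigma(q,-j)}$, respectively.
\end{thm}

We prove both theorems together, with $d=1$ for Theorem \ref{graph}. The idea is to let $d+1$ spikes circulate through the same oscillator $A$. They take the place of the unstable cluster of \cite{NT2009}. Because they pass through the same oscillators and connections, all of them obey the same map for every nearby choice of parameters.

\subsection{Network elements}

Each oscillator will spike at nearly constant intervals $\ell$. The \emph{nominal} times below are those of the exactly regular schedule. Pulses with the same nominal time may arrive in either order unless an order is stated.

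\begin{lem}\label{elements}
Let $f$ be admissible and $\ell<T_f$. With input weights at most $2f(0)(T_f-\ell)$, the oscillator can act as any one of the following elements.
\begin{itemize}
\item \emph{Counter.} It receives pulses at prescribed nominal times $0<t_1\le\dots\le t_p=\ell$ after each spike and fires on the last arrival. We call it a \emph{relay} if $p=1$, and a \emph{Max} element if $p=2$ and $t_1=t_2=\ell$.
\item \emph{Min.} It receives two pulses at nominal time $\ell$ and fires on the first arrival.
\item \emph{Latch.} It alternates between two steps that are $\ell$ apart. In the \emph{load} step it receives pulses $x$ and $y$ and fires on $x$. In the \emph{read} step it receives an early pulse and then a late pulse. It fires on the early pulse if $y$ arrived strictly after $x$, and on the late pulse otherwise.
\item \emph{Amplifier} (with $\ell=4$). It fires on a forcing pulse and receives a kick a time $u$ later, nominally $u=2$. It fires spontaneously a time $g(u)$ after the kick, where $g(2)=2$ and $g'<-1$. The next forcing pulse follows at nominal distance $4$.
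\end{itemize}
There is an $\eta>0$ such that this behavior persists indefinitely if the intervals differ from their nominal values by at most $\eta$, if $f$ and the weights change by at most $\eta$, and if stray pulses of total weight at most $\eta$ arrive between consecutive spikes. For the amplifier, stray pulses must avoid the interval from the forced to the spontaneous spike. Its function $g$ varies continuously in $C^1$ with $f$ and the kick weight.
\end{lem}

The proof is in the Appendix. Note that every spike, except the spontaneous spike of the amplifier, occurs \emph{exactly} at the arrival of a designated pulse.

\subsection{Wiring and event table}

Put $L=8(d+1)$, and choose the unit of time so that each free period exceeds the interval $\ell\le L$ assigned to its oscillator. A clock oscillator $C$ spikes at times $c_n$, which begin \emph{frames} of length $T_n=c_{n+1}-c_n\approx L$. A \emph{tap} is a relay driven by $C$. It delivers one pulse at a chosen time in $(0,L)$ after each $c_n$, and we use a separate tap for each such pulse. Each frame has slots $j=0,\dots,d$. Table \ref{tab} gives the wiring. The small number $\delta>0$ is fixed below, and nominal times refer to $\delta=0$.

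\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\hline\hline
oscillator & element & $\ell$ & inputs (delay) & nominal spikes\\
\hline
$C$ & Max & $L$ & $E_0$ ($L-9$), stall signal & $0$\\
$K$ & relay & $8$ & $d+1$ taps & $8j+1$\\
$B$ & Max & $8$ & $K$ ($1-\delta$), $D$ ($L-6$) & $8j+2$\\
$A$ & amplifier & $4$ & forcing $B$ ($1$), kick $K$ ($4$) & $8j+3$, $8j+7$\\
$D$ & counter & $8$ & $A$ ($1$) & $8j+8$\\
$E_j$ & counter & $L$ & $D$ ($1$) & $8j+9$\\
\hline
comparators & latch & $L/2$ & $E_0$, $E_j$, taps & load $2$, read $L/2+2$\\
registers & latch & $L/2$ & one bit, taps & load $L/2+4$, read $L+4$\\
gates & Min, Max & $L$ & two bits & between $5$ and $6$\\
stall latch & latch & $L/2$ & one bit, taps & load $6$, read $L/2+6$\\
\hline\hline
\end{tabular}
\caption{Nominal schedule relative to $c_n$. Each $E_j$ spikes only for its own slot. Each latch is followed, with delay $1$, by a counter that passes only its read spikes.}
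\label{tab}
\end{table}

Let $u_{n,j}$ be the time from the forced spike of $A$ to its kick in slot $j$ of frame $n$, and define
\begin{equation}
z_{n,j}=g(u_{n,0})-g(u_{n,j}),\qquad z_n=(z_{n,1},\dots,z_{n,d}).
\end{equation}
Oscillator $K$ spikes at times $c_n+\kappa_j$ with constants $\kappa_j$. So $A$ fires spontaneously at
\begin{equation}\label{snj}
s_{n,j}=c_n+\kappa_j+\tau_{AK}+g(u_{n,j}).
\end{equation}

The lower half of the table is a finite automaton that observes $z_n$. A bit is carried by one spike per frame, at its nominal time for the value $0$ and $\delta$ later for the value $1$. The read pulses of comparators and registers come from taps at these two times.

\emph{Comparators.} Take $x$ from $E_0$ and $y$ from $E_j$, with $j\ge1$. By (\ref{snj}), the arrival time of $y$ minus that of $x$ is $\theta-z_{n,j}$, where the constant $\theta$ is set by the delays. The output is therefore $1$ exactly if $z_{n,j}\ge\theta$. Exchanging $E_0$ and $E_j$ gives the test $z_{n,j}\le-\theta$. We include both tests for every $j$ and for thresholds $0<\theta_1<\dots<\theta_m$. Their results form the \emph{reading} $R_n$.

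\emph{Registers and gates.} A latch that receives a bit as $x$, and as $y$ a tap at offset $\delta/2$, copies the bit. With the roles exchanged it negates the bit. We store each comparator output and each state bit in both forms. Min and Max compute AND and OR. By De Morgan's laws they evaluate any Boolean circuit on the stored bits, with a constant factor in size. Timing errors below $\delta/2$ disappear at the next latch.

The state bits encode a vertex $q$ and a number $h\in\{0,1,2\}$. By the table, the registers present $(q,h)$ and $R_{n-2}$ at time $5$ of frame $n$. The gates compute the update
\begin{equation}\label{auto}
(q,h)\longmapsto
\begin{cases}
(q,0) & \text{if } h=0,\ R_{n-2}=0,\\
(\Sigma(q,R_{n-2}),2) & \text{if } h=0,\ R_{n-2}\neq0,\\
(q,h-1) & \text{if } h>0,
\end{cases}
\end{equation}
where $\Sigma(q,R)$ is a successor of $q$ that we specify in subsection D. In the middle case we call frame $n$ \emph{stalled}. The stall latch copies the bit that indicates this case. Its read pulses are timed so that its output reaches $C$ at $c_n+S_n$, where $S_n=S^+$ in stalled frames and $S_n=S^-$ otherwise.

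\emph{Auxiliary relays.} Fix $t_0\in(6,7)$ that is not a nominal event time. For each pulse nominally in transit at $t_0$, insert a relay on its connection, less than one time unit ahead of it. No pulse from $A$ is in transit then. These relays serve only for (R4), and delays will mean total delays along the subdivided connections. They increase $N$ by at most a constant factor.

\subsection{Return map}

Choose the weights by Lemma \ref{elements}, with a common tolerance $\eta$. Fix $\lambda,\Lambda$ such that $1<\lambda<-g'<\Lambda$ near $u=2$. Define
\begin{align*}
\bar u&=\tau_{AK}-\tau_{BK}-\tau_{AB}, & \rho&=\tau_{DA}+\tau_{BD}+\tau_{AB},\\
u^*&=\rho'-\rho, & \rho'&=\kappa_0+\tau_{AK}+\tau_{DA}+\tau_{E_0D}+\tau_{CE_0}.
\end{align*}
Both $C$ and $B$ fire on the later of their two inputs. Together with (\ref{snj}) this gives
\begin{equation}\label{map}
T_n=\max\{g(u_{n,0})+\rho',\,S_n\},\qquad
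u_{n+1,j}=\min\{\bar u,\;T_n-g(u_{n,j})-\rho\}.
\end{equation}
The offsets $\kappa_j$ have cancelled, so \emph{all slots obey the same equation}. This is exact in every network whose elements work as in Lemma \ref{elements}.

For the delays in the table, $\bar u=2+\delta$, $\rho=L-4$, $\rho'=L-2$ and $u^*=2$. We set
\begin{equation}\label{choice}
S^\pm=L\pm3\Lambda\delta,\qquad \Lambda^2\theta_1<\delta/2,\qquad \theta_m<\lambda\theta_1 .
\end{equation}
On $J=[2-\frac32\delta,\,2+\frac32\delta]$ we have $|g-2|\le\frac32\Lambda\delta$. Hence, for all $u\in J$,
\begin{equation}\label{ineq}
S^-<g(u)+\rho'<S^+,\qquad S^+-g(u)-\rho>\bar u>u^*+\delta/2 .
\end{equation}
Moreover, $\bar u$ and $u^*\pm\delta/2$ lie in the interior of $J$.

In a frame that is not stalled and has all $|z_{n,j}|<\delta/2$, equations (\ref{map}) and (\ref{ineq}) give $u_{n+1,j}=u^*+z_{n,j}$. Since $z_{n,0}=0$, it follows that
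\begin{equation}\label{expand}
z_{n+1,j}=\Phi(z_{n,j}),\qquad \Phi(z)=g(u^*)-g(u^*+z),\qquad \Phi(0)=0,\quad\lambda<\Phi'<\Lambda .
\end{equation}
This is the desynchronization by sub-threshold pulses that also underlies Lemma 1 of \cite{NT2009}. In a stalled frame with all $u_{n,j}\in J$ we obtain instead
\begin{equation}\label{collapse}
u_{n+1,j}=\bar u\quad\text{for all }j,\qquad\text{so that}\quad z_{n+1}=0 .
\end{equation}

As long as the $u_{n,j}$ lie in $J$, all intervals differ from their nominal values by $O(\delta)$. The constant depends only on $\Lambda$ and the wiring. We fix $\delta$ so small that these differences are below $\eta/2$. The hypotheses of Lemma \ref{elements} then propagate from each event to the next, and (\ref{auto}) and (\ref{map}) describe the true dynamics. In particular, for every vertex $q$ there is a periodic orbit $P_q$ with $u_{n,j}=u^*$, zero readings and automaton state $(q,0)$. These orbits differ in their register spikes. Only $A$ fires spontaneously on them, and every chain of triggers leads back to such a spike.

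Two choices of delays remain. On the orbits $P_q$, wired pulses can reach an oscillator simultaneously only at gates. We remove these ties by tiny changes of the gate input delays, in the order of evaluation.

Next we assign delays of at least $1$ to the absent connections. Since $d$ is odd, the interval $\ell$ of every oscillator other than $A$ is a multiple of $8$. Its nominal spikes thus lie in one residue class modulo $8$. We time the absent connections into $A$ so that their pulses arrive near $1$ modulo $8$, away from the sensitive intervals $[3,7]$ modulo $8$. We also choose the delays of absent connections so that, on the finitely many $P_q$, their arrivals coincide neither with other events at the same oscillator nor with $t_0$.

Now consider any network sufficiently close to this one. Its new connections supply only stray pulses as allowed in Lemma \ref{elements}, and so they change no spike time. The function $g$ and the constants in (\ref{map}) change slightly. Each comparator acquires its own slightly shifted threshold, and bit timing errors stay below $\delta/2$. The strict inequalities in (\ref{choice}) and (\ref{ineq}) persist, as does the absence of ties. Hence the orbits $P_q$ and equations (\ref{expand}) and (\ref{collapse}) persist \emph{exactly}. The rest of the proof applies to any such network.

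\subsection{Transition rules}

\begin{proof}[Proof of Theorems \ref{graph} and \ref{rule}]
Let $x_q$ be the state of $P_q$ at time $c_0+t_0$. There are no simultaneous arrivals, so nearby states have the same event sequence for any fixed number of frames, with $C^1$ spike times. Equation (\ref{map}) holds from frame $1$ on, and $z_1$ is a $C^1$ function of the initial state.

At time $t_0$ the pulses that will trigger $B$ in slots $1,\dots,d$ are in transit from $D$. Varying the age of the spike that carries slot $j$ changes $u_{0,j}$, then $u_{1,j}$, and then $z_{1,j}$, each with nonzero derivative. The other components of $z_1$ are unaffected. So $z_1$ is a submersion, and $Z_q=\{z_1=0\}$ has codimension $d$.

\emph{Property (R1).} Each potential is determined by the events since its last reset. After a fixed number of frames, the state on a return section therefore depends only on $z_1$. Thus the derivative of the return map is nilpotent on the kernel of $Dz_1$. By (\ref{expand}) it acts on the quotient as $\Phi'(0)>1$ times the identity.

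\emph{Property (R2).} States in $Z_q$ have $u_{n,j}=u^*$ for $n\geq2$ and fall back onto $P_q$. If $z_1\neq0$ is small, then by (\ref{expand}) there is a first frame $n$ with $R_n\ne0$. Since $R_{n-1}=0$, (\ref{choice}) shows that all components of $z_n$ and $z_{n+1}$ have modulus below $\delta/2$. So the $u$ remain in $J$ through frame $n+2$, which is stalled by (\ref{auto}). By (\ref{collapse}), $z_{n+3}=0$, and then $u_{n+4,j}=u^*$ for all $j$. The readings $R_{n+1}$ and $R_{n+2}$ reach the gates while $h>0$ and are ignored. All later readings vanish. A bounded time later the state lies exactly on the new orbit, so the transition is
\begin{equation}
P_q\longrightarrow P_{\Sigma(q,R_n)} .
\end{equation}

\emph{Property (R3) for Theorem \ref{graph}.} Let $m$ be the largest out-degree. List the successors of each vertex, with repetitions, in a list of length $m$. Let $\Sigma(q,R)$ be entry $k$ of the list of $q$, where $k$ is the highest index of a threshold reported in $R$. Consider the positive thresholds, and put $\theta_{m+1}=\Phi(\theta_1)>\theta_m$. For $r\geq1$ the intervals $\Phi^{-r}\big((\theta_k,\theta_{k+1})\big)$ lie in $(0,\theta_1)$, and they accumulate at $0$. If $z_1$ lies in one of them, successor $k$ is selected. As $z_1$ is a submersion, (R3) follows.

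\emph{Property (R3) and control for Theorem \ref{rule}.} Take $m=1$, so that $R$ has one bit for each $a=\pm j$. Let $\Sigma(q,R)=\sigma(q,a)$ for the first $a$ whose bit is set. Then (\ref{auto}) needs $O(s+b+d)$ gates, which gives the bound on $N$. If $z_1$ has a single nonzero component, its index and sign determine $a$. By continuity, nearby states select the same $a$, which gives (R3).

Window $j$ is the interval between the kick and the spontaneous spike of $A$ in slot $j$. Raising $V_A$ there advances only $s_{n,j}$, by some $\zeta>0$. The only nonzero component of $z_{n+1}$ is then $z_{n+1,j}=\Phi(\zeta)>0$, so $+j$ is selected. Lowering $V_A$ selects $-j$.

\emph{Property (R4).} Delete all pulses in transit from $x_q$. Raise the potential of each auxiliary relay so that it fires by itself when its deleted pulse would have triggered it. No pulse reaches it before then. All subsequent spike times agree with those of $P_q$, since apart from these triggers only stray pulses are missing. Near this point of the cube of potentials, $z_1$ is again a $C^1$ submersion, now through the potentials of the relays between $D$ and $B$. As above, open subsets of the cube land on each successor of $q$. Every vertex is a successor, which gives (R4).

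\emph{Weak coupling.} For $d=1$ we have $\ell\in\{4,8,16\}$, and each oscillator has at most four wired inputs. Choose each current so that the free period is only slightly larger than $\ell$. The weight bound in Lemma \ref{elements} is then as small as we wish.
\end{proof}

\section{Discussion}\label{discussion}

To place an open set of states on the stable manifold of a saddle, a network must cancel the unstable mode exactly. In symmetric networks the cancellation takes place between identical oscillators. Theorem \ref{nogo} shows that, for generic integrate-and-fire parameters, no choice of wiring or delays replaces this mechanism while each oscillator fires spontaneously at most once per period. Theorem \ref{graph} shows that two passages through one oscillator do replace it. In algebraic terms, $\Delta$ may then be quadratic in one $\alpha_i$, and the unstable factor can cancel while the other factor still depends on that parameter.

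Both results bear on the five-oscillator system of \cite{NT2009}. For almost every coupling strength and detuning of its currents, it has no paced period-one attractor from which arbitrarily small perturbations of the potentials induce a switch. Its thirty-state transition diagram nevertheless occurs on an open set of larger heterogeneous networks. Large diagrams need not be costly. For the counter $q\to q\pm1$ modulo $2^b$, Theorem \ref{rule} gives $2^b$ unstable attractors with $O(b)$ oscillators and two spontaneous spikes per period.

The results have limits. Theorem \ref{nogo} uses the integrate-and-fire form with a common leak rate, and it does not treat orbits that are neither paced nor regular. The open sets of Theorems \ref{graph} and \ref{rule} surround purpose-built networks, and we have not estimated their size. The construction needs instantaneous pulses and complete resets; partial resets are known to turn unstable attractors into ordinary saddles \cite{KT2008}. It allows identical oscillators, or weak coupling with free periods near the ratios $1:2:4$. Whether switching among unstable attractors persists on open sets of networks that are both nearly identical and weakly coupled remains open.

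\section*{Appendix: Weights of the network elements}

\begin{proof}[Proof of Lemma \ref{elements}]
Let $\Psi_t$ be the flow of $\dot V=f(V)$, and put $v=\Psi_\ell(0)$. Then $0<1-v\le f(0)(T_f-\ell)$. Since $f'<0$, the distance between two solutions decreases strictly, so
\begin{equation}\label{contract}
v<\Psi_\ell(\omega)<v+\omega\qquad\text{for }0<\omega\le1-v .
\end{equation}

\emph{Counter.} Give all pulses the weight $\omega$. The potential after the last pulse equals $v$ for $\omega=0$. Until it reaches $1$, it is continuous and increasing in $\omega$ and at least $v+\omega$. It therefore reaches $1$ at some $\omega_0\in(0,1-v]$. The potential before the last pulse is then $1-\omega_0<1$, and it was no larger earlier. Take $\omega$ slightly above $\omega_0$.

\emph{Min.} By (\ref{contract}), $\Psi_\ell(1-v)<1$. Give both pulses a weight $\omega$ slightly above $1-v$, so that still $\Psi_\ell(\omega)<1$. The first pulse causes a spike. The second leaves the potential $\omega$, or $0$ in case of a tie. A time $\ell$ later the potential lies in $[v,1)$, and the step repeats.

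\emph{Latch.} Choose $\omega>0$ so small that $v'=\Psi_\ell(\omega)$ satisfies $v'+\omega<1$. Give $y$ and the late pulse the weight $\omega$. Give $x$ a weight slightly above $1-v$, and the early pulse a weight $\omega'\in(1-v',1-v)$.

At the load step the potential is $v$ or $v'$. So $y$ alone is sub-threshold and $x$ is supra-threshold. The step leaves the potential $\omega$ if $y$ arrives strictly after $x$, and $0$ otherwise. In the first case the read step starts from $v'$. The early pulse causes a spike, and the late pulse leaves $\omega$. In the second case it starts from $v$. By (\ref{contract}),
\[
v+\omega'<1<v'+\omega'<v+\omega'+\omega,
\]
so the late pulse causes the spike and leaves $0$. In both cases the next load step starts from $v$ or $v'$.

\emph{Amplifier.} Give the forcing pulse a weight slightly above $1-v$. Give the kick the weight $\omega=\Psi_{T_f-2}(0)-\Psi_2(0)$, which lies in $(0,f(0)(T_f-4)]$. Then
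\[
g(u)=\int_{\Psi_u(0)+\omega}^1\frac{dV}{f(V)},\qquad g(2)=2,\qquad
g'(u)=-\frac{f(\Psi_u(0))}{f(\Psi_u(0)+\omega)}<-1 .
\]
These formulas also show the continuous dependence of $g$ and $g'$ on $f$ and $\omega$.

In every case the behavior rests on finitely many strict inequalities for the potential between one reset and the next. These potentials depend continuously on $f$, the weights and the intervals. A stray pulse changes them by at most its weight. Each reset erases the past, so errors do not accumulate and a single $\eta>0$ suffices.
\end{proof}

\end{document}
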